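# A CONTINUITY CORRECTION FOR OPTIMAL CONTROL PROBLEMS WITH MANY INTERMEDIATE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a feasible Mayer problem with $C^1$ data, convex velocity sets and one scalar state constraint that is inactive at the initial state. Let $\vartheta$ be its value, and let $\vartheta_m$ be the value obtained when the constraint is imposed only at $m$ times of a uniform or smoothly graded grid. We compute the limit of $m(\vartheta-\vartheta_m)$ in terms of the co-state and the Lie brackets of the system along the contact set. The formula holds when every optimal relaxed control has a unique normalized multiplier and this multiplier is normal. It also holds, with no assumption on the multipliers, for almost every perturbation of the dynamics by a forcing term and almost every feasible constraint level. In these situations the singular part of the multiplier does not contribute, and for single-input control-affine systems the correction is an explicit shift of the boundary. With two inputs, it is no longer determined by the optimal trajectories and their multipliers. An example shows that in general the limit need not exist.

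**Mathematics Subject Classification.** 49K15, 49K40, 49M25.

**Keywords and phrases:** Intermediate state constraints, auxiliary value function, sensitivity analysis, continuity correction, Lie brackets.

## 1. INTRODUCTION

This paper asks how much a controller gains when a state constraint is checked only at finitely many times. Given $0=t_0<t_1<\dots<t_m=T$ and a compact control set $U$, consider the problem

$$
\begin{aligned}
\text{Minimize }\ &\varphi(\mathbf x(T))\\
\text{subject to }\ &\dot{\mathbf x}(t)=f(t,\mathbf x(t),\mathbf u(t)),\quad \mathbf u(t)\in U\quad\text{a.e.},\qquad \mathbf x(0)=x_0,\\
&g(\mathbf x(t_i))\le 0,\quad i=1,\dots,m.
\end{aligned}\tag{1.1}
$$

We denote its value by $\vartheta_m$, and by $\vartheta\ge\vartheta_m$ the value under the pathwise constraint $g(\mathbf x(t))\le0$ on $[0,T]$.

Problems with intermediate constraints were studied by Bokanowski, Désilles and Zidani [4]. Following [2], they replace the possibly discontinuous value function by an auxiliary one, obtained by minimizing the maximum of the cost and the constraints. They show that some Pontryagin multiplier, normal or not, is a generalized gradient of this auxiliary function. Running maximum costs are treated in [12]. These results describe the sensitivity with respect to the initial data. Here we study the sensitivity with respect to the set of times at which the constraint is imposed.

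Upper bounds for such errors are familiar, both in semi-infinite programming [16] and for Euler approximations of state-constrained problems under inward pointing or second-order conditions [3, 5, 8]. For the auxiliary value function, a bound of order $1/m$ is immediate. An exact leading term is known for an uncontrolled diffusion: by the continuity correction of Broadie, Glasserman and Kou [6], monitoring a barrier with step $\Delta t$ amounts to moving it by a multiple of $\sqrt{\Delta t}$. We know of no corresponding formula for controlled differential equations.

In the deterministic case, a trajectory that runs along the boundary can be replaced by one that leaves the admissible set after each $t_i$ and returns by $t_{i+1}$. The violation has size $1/m$ and frequency $m$. It is not a perturbation in a fixed direction, so the differential stability theorems of [10, 13] do not apply to it. One might still expect the gain to be the mean violation integrated against the multiplier. This turns out to be right for a single input and wrong in general.

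We obtain three results.

1. We compute the limit of $m(\vartheta-\vartheta_m)$, and its analogue for the auxiliary value function, under a differentiability property of the auxiliary problem (Theorem 3.2). The statement for the auxiliary function includes abnormal solutions.
2. We show that this property holds when the multipliers are unique, and that it holds for almost every perturbation of any given problem (Theorem 3.3).
3. Under the same property, we show that the multiplier has a nonnegative density that depends on the control value (Theorem 3.4). This makes the formula explicit.

We assume no second-order condition, no inward pointing condition, no uniqueness of the solution, and nothing about the order of the constraint or the number of boundary arcs.

Several tools are classical. The bracket expansion in Lemma 2.1 is the second-order term of the chronological series [1]. Averaging controls over short intervals is a standard device in discretization theory [17]. Lemma 5.1 is a version of the bounds in [10, 13], and normality at almost every constraint level goes back to Clarke [7].

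Section 2 gives the setting and Section 3 the main results. Section 4 treats a scalar control and three examples. Section 5 studies the sensitivity to a forcing term and proves Theorem 3.3. The other two theorems are proved in Section 6.

## 2. STATEMENT OF THE PROBLEM. HYPOTHESES

### 2.1. Notations and some preliminaries

We write $a\vee b=\max(a,b)$. The set $\mathcal P(U)$ of probability measures on $U$ carries the Kantorovich–Rubinstein distance $\mathsf d$. It is compact, and $\mathsf d$ is convex in each argument. A measure in place of a control variable means integration. For instance, $f(t,x,\alpha)=\int f(t,x,u)\,d\alpha(u)$, and likewise for functions of two control variables.

A *relaxed control* is a measurable map $t\mapsto\sigma_t\in\mathcal P(U)$, and $\mathcal R$ is the set of relaxed controls. We write $\sigma^k\rightharpoonup\sigma$ if the measures $dt\,\sigma^k_t(du)$ converge weakly to $dt\,\sigma_t(du)$. The set $\mathcal R$ is sequentially compact for this convergence, and under the hypotheses below it implies uniform convergence of the trajectories [18]. We say that $\sigma^k\to\sigma$ *strongly* if $\int_0^T\mathsf d(\sigma^k_t,\sigma_t)\,dt\to0$. This distance makes $\mathcal R$ a separable metric space.

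For $\mathbf e\in L^\infty=L^\infty(0,T;\mathbb R^d)$, put
$$\|\mathbf e\|_*=\max_{t\in[0,T]}\Big\|\int_0^t\mathbf e(s)\,ds\Big\|.$$
A weak-$*$ convergent sequence in $L^\infty$ converges for $\|\cdot\|_*$.

We use two further results.

* **Minimax theorem** [9]. If $M$ is compact and convex, $V$ is convex, and $F:M\times V\to\mathbb R$ is affine in each variable and continuous in the first, then $\inf_V\max_MF=\max_M\inf_VF$.
* **Differentiability theorem** [15]. A locally Lipschitz real function on a separable Banach space is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure.

### 2.2. Formulation of the problem

We make the following assumptions.

**(H₀)** $U$ is a nonempty compact subset of a Euclidean space. The times are $t_i=\tau(i/m)$, where $\tau:[0,1]\to[0,T]$ is a fixed $C^1$ bijection with $\tau'>0$.

**(H₁)** The maps $f$, $\partial_tf$ and $D_xf$ are continuous on $[0,T]\times\mathbb R^d\times U$, and $\|f(t,x,u)\|\le c_f(1+\|x\|)$.

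**(H₂)** The functions $\varphi,g:\mathbb R^d\to\mathbb R$ are of class $C^1$.

**(H₃)** The sets $f(t,x,U)$ are convex.

**(H₄)** $g(x_0)<0$ and $z_0:=\vartheta<+\infty$.

Put $\rho=\tau'\circ\tau^{-1}$. The grid cell containing $t$ has length $(\rho(t)+o(1))/m$, uniformly in $t$. For the uniform grid, $\rho\equiv T$.

Assumption (H₃) serves only to identify relaxed and ordinary trajectories. Without it, all statements hold for the relaxed values. A running cost can be included as an additional state.

For $\sigma\in\mathcal R$ and a forcing term $\mathbf e\in L^\infty$, let $\mathbf x$ solve
$$\dot{\mathbf x}=f(t,\mathbf x,\sigma_t)+\mathbf e(t),\qquad\mathbf x(0)=x_0.$$
Define
$$
\begin{aligned}
J(\sigma,\mathbf e,z)&=(\varphi(\mathbf x(T))-z)\vee\max_{0\le t\le T}g(\mathbf x(t)),\\
J_m(\sigma,\mathbf e,z)&=(\varphi(\mathbf x(T))-z)\vee\max_{1\le i\le m}g(\mathbf x(t_i)).
\end{aligned}
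$$
For forcing terms in a bounded subset of $L^\infty$, all trajectories stay in a fixed ball, and Gronwall's lemma gives
$$|J(\sigma,\mathbf e,z)-J(\sigma,\mathbf e',z')|\le C\|\mathbf e-\mathbf e'\|_*+|z-z'|,\qquad J-\frac Cm\le J_m\le J.\tag{2.1}$$
The first estimate also holds for $J_m$, with $C$ independent of $m$.

The auxiliary values at $(0,x_0)$, as introduced in [2] and [4], are
$$w(z)=\min_{\sigma\in\mathcal R}J(\sigma,0,z),\qquad w_m(z)=\min_{\sigma\in\mathcal R}J_m(\sigma,0,z).$$
They satisfy
$$w(z)\le0\iff\vartheta\le z,\qquad w_m(z)\le0\iff\vartheta_m\le z.\tag{2.2}$$
In particular $w(z_0)=0$. The set
$$\mathcal S=\{\sigma\in\mathcal R: J(\sigma,0,z_0)=0\}$$
consists of the optimal relaxed controls of the pathwise problem.

Let $\sigma\in\mathcal S$ have trajectory $\bar{\mathbf x}$ and contact set $\mathcal C=\{t:g(\bar{\mathbf x}(t))=0\}$. Let $M(\sigma)$ be the set of pairs $\lambda=(\lambda_0,\mu)$, where $\lambda_0\ge0$, $\mu$ is a nonnegative measure on $\mathcal C$, and $\lambda_0+\mu(\mathcal C)=1$. This set is convex and weak-$*$ compact. The co-state of $\lambda$ is the solution of
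$$\mathbf p(t)=\lambda_0\nabla\varphi(\bar{\mathbf x}(T))+\int_{(t,T]}\nabla g(\bar{\mathbf x})\,d\mu+\int_t^TD_xf(s,\bar{\mathbf x}(s),\sigma_s)^\top\mathbf p(s)\,ds.\tag{2.3}$$
If $\dot\xi=D_xf(t,\bar{\mathbf x},\sigma_t)\xi+\mathbf v$ and $\xi(0)=0$, integration by parts gives
$$\lambda_0\nabla\varphi(\bar{\mathbf x}(T))\cdot\xi(T)+\int\nabla g(\bar{\mathbf x})\cdot\xi\,d\mu=\int_0^T\mathbf p\cdot\mathbf v\,dt.\tag{2.4}$$

The set $\Lambda(\sigma)$ of *multipliers* consists of those $\lambda\in M(\sigma)$ for which
$$\mathbf p(t)\cdot f(t,\bar{\mathbf x}(t),\sigma_t)=\min_{u\in U}\mathbf p(t)\cdot f(t,\bar{\mathbf x}(t),u)\quad\text{a.e.}\tag{2.5}$$
A multiplier is *normal* if $\lambda_0>0$. We write $\dot\mu$ for the density of the absolutely continuous part of $\mu$, and
$$D_\lambda(\mathbf e,\zeta)=\int_0^T\mathbf p\cdot\mathbf e\,dt-\lambda_0\zeta.$$

Finally, put
$$
\begin{aligned}
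Q(t,x;u,v)&=\partial_tf(t,x,v)+D_xf(t,x,v)f(t,x,u),\\
B(t,x;u,v)&=Q(t,x;u,v)-Q(t,x;v,u).
\end{aligned}
$$
Thus $B$ is the space component of the Lie bracket of the fields $(1,f(\cdot,\cdot,u))$ and $(1,f(\cdot,\cdot,v))$.

**Lemma 2.1.** *Let $I=[a,a+\delta]$, and let $\sigma\in\mathcal R$ have mean $\nu=\delta^{-1}\int_I\sigma_t\,dt$ on $I$. Let $\mathbf x$ be a Lipschitz arc in a fixed ball, with $\|\dot{\mathbf x}-f(t,\mathbf x,\sigma_t)\|\le\eta$ a.e. on $I$. Then*
$$\int_If(t,\mathbf x(t),\sigma_t)\,dt=\delta f(\nu)+\frac{\delta^2}2Q(\nu,\nu)+\mathcal B_I(\sigma)+\delta^2o(1),$$
*where*
$$\mathcal B_I(\sigma)=\frac12\iint_{s<t,\ s,t\in I}B(\sigma_s,\sigma_t)\,ds\,dt.$$
*On the right-hand sides, $f,Q,B$ are evaluated at $(a,\mathbf x(a))$. The term $o(1)$ tends to zero with $\delta+\eta$, uniformly in the other data.*

*Proof.* We have $\mathbf x(t)-\mathbf x(a)=\int_a^tf(\sigma_s)\,ds+O(\delta(\delta+\eta))$. By (H₁),
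$$f(t,\mathbf x(t),\sigma_t)=f(\sigma_t)+\int_a^tQ(\sigma_s,\sigma_t)\,ds+\delta\,o(1).$$
Integrate over $I$ and split $Q$ into its symmetric and antisymmetric parts. $\square$

## 3. MAIN RESULTS

We first single out the solutions for which a multiplier is an exact sensitivity of the auxiliary problem.

**Definition 3.1.** A control $\sigma\in\mathcal S$ is *regular* if there is $\lambda\in\Lambda(\sigma)$ with the following properties, for all $\mathbf e\in L^\infty$, $\zeta\in\mathbb R$ and $h_k\downarrow0$.

**(R1)** Every sequence $\sigma^k\rightharpoonup\sigma$ satisfies
$$\liminf_k h_k^{-1}J(\sigma^k,h_k\mathbf e,z_0+h_k\zeta)\ge D_\lambda(\mathbf e,\zeta).$$

**(R2)** Some sequence $\sigma^k$ converging strongly to $\sigma$ satisfies
$$\limsup_k h_k^{-1}J(\sigma^k,h_k\mathbf e,z_0+h_k\zeta)\le D_\lambda(\mathbf e,\zeta).$$

These conditions determine $\lambda_0$, which we also denote by $\lambda_0(\sigma)$, and they determine $\mathbf p$ almost everywhere. A regular control is always taken together with such a multiplier.

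For a regular $\sigma$, define the normal speed and the bracket kernel by
$$n_t(u)=\nabla g(\bar{\mathbf x}(t))\cdot f(t,\bar{\mathbf x}(t),u),\qquad\omega_t(u,v)=-\mathbf p(t)\cdot B(t,\bar{\mathbf x}(t);u,v).$$
A measure $\alpha$ on $U$ is *tangential* at time $t$ if $n_t(\alpha)=0$. The derivative of $g\circ\bar{\mathbf x}$ vanishes a.e. on $\mathcal C$, so the set $\mathcal C'=\{t\in\mathcal C:n_t(\sigma_t)=0\}$ has full measure in $\mathcal C$. For $t\in\mathcal C'$, put
$$\Gamma_t(\nu)=\frac14\iint|\omega_t(u,v)|\,d\nu(u)\,d\nu(v),\qquad\gamma(t)=\sup\sum_k\theta_k\Gamma_t(\nu_k).\tag{3.1}$$
The supremum is over all finite convex combinations $\sigma_t=\sum_k\theta_k\nu_k$ of tangential probability measures.

Equivalently, $\gamma(t)$ is the maximum of $\int\Gamma_t\,d\Theta$ over the probability measures $\Theta$ on $\mathcal P(U)$ that have barycenter $\sigma_t$ and are carried by tangential measures. To see this, cut $\mathcal P(U)$ into finitely many Borel pieces of small diameter and concentrate the mass of each piece at its barycenter. This second form shows that $\gamma(t)$ is an upper semicontinuous function of $(\omega_t,n_t,\sigma_t)$. Hence $\gamma$ is measurable, and we can set
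$$\mathcal G(\sigma)=\int_{\mathcal C}\rho(t)\gamma(t)\,dt.$$
The co-states are uniformly bounded, so $\mathcal G$ is bounded.

**Theorem 3.2.** *Assume* (H₀)–(H₄), *and assume that every $\sigma\in\mathcal S$ is regular.*

*(i) For every $\zeta\in\mathbb R$,*
$$\lim_{m\to\infty}m\,w_m\Big(z_0+\frac\zeta m\Big)=-\max_{\sigma\in\mathcal S}\big(\mathcal G(\sigma)+\lambda_0(\sigma)\zeta\big).\tag{3.2}$$

*(ii) If $\inf_{\mathcal S}\lambda_0>0$, then*
$$\lim_{m\to\infty}m(\vartheta-\vartheta_m)=\max_{\sigma\in\mathcal S}\frac{\mathcal G(\sigma)}{\lambda_0(\sigma)}.\tag{3.3}$$

*(iii) If some $\sigma\in\mathcal S$ has $\lambda_0(\sigma)=0$ and $\mathcal G(\sigma)>0$, then $m(\vartheta-\vartheta_m)\to+\infty$.*

The next theorem gives two situations in which the hypothesis holds.

**Theorem 3.3.** *Assume* (H₀)–(H₃).

*(a) Suppose that* (H₄) *holds and that $\Lambda(\sigma)$ is a singleton for each $\sigma\in\mathcal S$. Then every $\sigma\in\mathcal S$ is regular. If all these multipliers are normal, then $\inf_{\mathcal S}\lambda_0>0$.*

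*(b) Let $\mathbb P$ be a nondegenerate Gaussian measure on $C^1([0,T];\mathbb R^d)$. For $\mathbb P$-almost every $\mathbf b$, the following holds for almost every $c>g(x_0)$. If the pathwise problem with dynamics $f+\mathbf b(t)$ and constraint function $g-c$ is feasible, then all its optimal relaxed controls are regular, they share the same pair $(\lambda_0,\mathbf p)$, and $\lambda_0>0$. In particular, (3.3) holds for that problem.*

The last theorem relates the brackets to the measure $\mu$.

**Theorem 3.4.** *Assume* (H₀)–(H₄), *and let $\sigma\in\mathcal S$ be regular. For a.e. $t\in\mathcal C$ there is a continuous function $\kappa_t\ge0$ on $\operatorname{supp}\sigma_t$ such that*
$$\omega_t(u,v)=n_t(u)\kappa_t(v)-n_t(v)\kappa_t(u)\quad\text{on }(\operatorname{supp}\sigma_t)^2,\qquad\kappa_t(\sigma_t)=\dot\mu(t).\tag{3.4}$$
*Consequently,*
$$\frac{\dot\mu(t)}4\int|n_t|\,d\sigma_t\ \le\ \gamma(t)\ \le\ \frac{\dot\mu(t)}2\max_{\operatorname{supp}\sigma_t}|n_t|.\tag{3.5}$$

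**Comments.** By (3.5), the singular part of $\mu$ does not contribute to the correction. Under the assumptions of Theorem 3.2(ii), the gap has exact order $1/m$ if and only if some $\sigma\in\mathcal S$ satisfies both $\dot\mu(t)>0$ and $\int|n_t|\,d\sigma_t>0$ on a set of positive measure. Otherwise the gap is $o(1/m)$, and we do not determine its order.

Formula (3.4) shows that $\omega_t$ vanishes on pairs of tangential measures carried by $\operatorname{supp}\sigma_t$. This is a condition of Goh type [11]. For a single input, the relation between $\dot\mu$ and the brackets on a boundary arc is classical [14].

There is also a geometric reading. Let the planar velocities $(\kappa_t(u),n_t(u))$ be distributed according to a tangential measure $\nu$, and follow them for a unit time in order of decreasing slope. Then $\Gamma_t(\nu)$ is the area under the resulting concave curve.

## 4. THE CASE OF A SCALAR CONTROL. EXAMPLES

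**Corollary 4.1.** *Let $f=f_0(t,x)+uf_1(t,x)$, where $U$ is a compact interval. Suppose that the problem is as in Theorem 3.3(a) with normal multipliers, or is one of the feasible problems in Theorem 3.3(b). Along an optimal control $\bar{\mathbf u}$, put $n^+=\max_Un_t$ and $n^-=-\min_Un_t$. Then, with the convention $0/0=0$,*
$$\lim_{m\to\infty}m(\vartheta-\vartheta_m)=\max_{\bar{\mathbf u}\text{ optimal}}\ \frac1{\lambda_0}\int_{\mathcal C}\rho\,\frac{n^+n^-}{2(n^++n^-)}\,\dot\mu\,dt.\tag{4.1}$$

*Proof.* The trajectory and the set $\Lambda(\sigma)$ depend only on the mean $\bar{\mathbf u}$ of $\sigma$. In both situations, the multiplier of Definition 3.1 can therefore be chosen to depend only on $\bar{\mathbf u}$.

The kernel $\omega_t$ is antisymmetric and affine in each scalar variable, so it is a multiple of $u-v$. By (3.4), on $\operatorname{supp}\sigma_t$ we have
$$\omega_t(u,v)=\omega_t(u,\sigma_t)-\omega_t(v,\sigma_t)=\dot\mu(t)\big(n_t(u)-n_t(v)\big).$$
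Let $\nu$ be carried by $\operatorname{supp}\sigma_t$, and let $F_\nu$ be the distribution function of $n_t$ under $\nu$. Then $\Gamma_t(\nu)=\frac12\dot\mu(t)\int_{\mathbb R}F_\nu(1-F_\nu)$, which is concave in $\nu$. Hence $\gamma(t)=\Gamma_t(\sigma_t)$.

The function $|n_t(u)-n_t(v)|$ is convex in each variable. Among the measures with mean $\bar{\mathbf u}(t)$, the maximum is therefore attained by the one carried by the endpoints of $U$. This gives (4.1). $\square$

Formula (4.1) is the first-order effect, measured by $\dot\mu$, of raising the bound on $g$ by $\frac{n^+n^-}{2(n^++n^-)}\Delta t$.

**Remark 4.2.** Suppose that the optimal control is unique, and write the right-hand side of (4.1) as $\int_0^T\rho\,\psi\,dt$. Since $\int_0^Tdt/\rho=1$, the Cauchy–Schwarz inequality and an approximation show that its infimum over the gradings in (H₀) is $\big(\int_0^T\sqrt\psi\,dt\big)^2$. The intermediate times should thus have density proportional to $\sqrt\psi$.

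**Example 4.3 (the multipliers do not determine the correction).** Let $T=2$ and $a\in[0,1]$. Let $\chi\in C^1$ vanish on $[0,1]$ and be positive on $(1,2]$. Take $U=[-1,1]^2$ and
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=\chi(t)\big(x_2^2-x_1(1+au_2)\big),$$
with $x_0=(-\frac12,0,0)$, $g=x_1$ and $\varphi=x_3$. We truncate $x_2^2$ outside the reachable region to meet (H₁).

Here $\vartheta=0$, and a feasible trajectory is optimal exactly when $x_1=x_2=0$ on $[1,2]$. On that interval the mean control is $0$, an interior point of $U$, so (2.5) gives $p_1=p_2=0$. By (2.3), $\mu=\lambda_0\chi\,dt$ on $(1,2]$. If $\mu$ charged $[0,1]$, we would have $p_1>0$, and hence $u_1=-1$, from time $0$ up to a contact time. This is impossible. The multiplier is therefore unique and normal, with $\mathbf p=(0,0,\lambda_0)$. Neither the optimal trajectories nor the multiplier depend on $a$.

On $[0,1]$ the kernel $\omega_t$ vanishes. On $[1,2]$,
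$$\omega_t(u,v)=\lambda_0\chi(t)\big(u_1(1+av_2)-v_1(1+au_2)\big).$$
Since $|\omega_t|$ is convex in each variable, it suffices to consider measures on the vertices of $U$. A tangential one gives mass $\frac12$ to each side $u_1=\pm1$. If $r_\pm$ are the conditional means of $u_2$ on these sides, then
$$\Gamma_t(\nu)=\frac{\lambda_0\chi(t)}4\Big(1+\frac a2(r_++r_-)+\frac a4(2-r_+^2-r_-^2)\Big).$$
In a decomposition of $\sigma_t$, the quantity $r_++r_-$ has average zero. The best choice is $r_\pm=0$, and
$$\lim_{m\to\infty}m(\vartheta-\vartheta_m)=\Big(\frac14+\frac a8\Big)\int_0^2\rho\chi\,dt.$$

**Example 4.4 (the supremum in (3.1) is needed).** In Example 4.3, take $a=1$ and let $U$ be the triangle with vertices $(0,-1)$ and $(\pm1,1)$. The description of the solutions and multipliers is unchanged. A tangential measure on the vertices gives some mass $s/2$ to each of $(\pm1,1)$, and then $\Gamma_t=\lambda_0\chi s^2/2$. The average of $s$ must be $\frac12$.

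The constant choice $s=\frac12$ gives $\lambda_0\chi/8$. The best choice mixes $s=0$ and $s=1$ and gives $\lambda_0\chi/4$. The limit is thus $\frac14\int\rho\chi\,dt$, and it is obtained by making excursions in only half of the cells.

**Example 4.5 (the limit may fail to exist).** Let $T=4$ and $U=[-1,1]^2$. Let $\chi\ge0$ be a nonzero $C^1$ function supported in $[1,2]$, and take
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=-\chi(t)x_1,\qquad\dot x_4=1,\qquad x_0=(-\tfrac12,0,0,0).$$
Choose $\beta\in C^1(\mathbb R;[0,1])$ with $\beta=1$ on $[0,3]$ and $\beta(4)=0$. Put
$$g=\beta(x_4)x_1+(1-\beta(x_4))(x_3+x_2^2),\qquad\varphi=-\Phi(x_2^2),$$
where $\Phi(r)=r(2+\sin\log r)$ and $\Phi(0)=0$. The function $\Phi$ is increasing, and (H₀)–(H₄) hold.

The pathwise constraint forces $x_3(T)\ge0$, hence $x_2(T)=0$, so $\vartheta=0$. In (1.1) with $m$ large, the least possible value of $x_3(T)$ is $-\varepsilon_m$, where
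$$\varepsilon_m=\int\chi(t)\min_i|t-t_i|\,dt\sim\frac1{4m}\int\rho\chi\,dt.$$
It is attained by the sawtooth $x_1(t)=\min_i|t-t_i|$ on $[1,4]$, which is compatible with $x_2^2=\varepsilon_m$ on $[3,4]$. Thus $\vartheta_m=-\Phi(\varepsilon_m)$, and $m(\vartheta-\vartheta_m)$ has no limit.

## 5. SENSITIVITY OF THE AUXILIARY PROBLEM TO A FORCING TERM

The following estimates require no assumption on the multipliers.

**Lemma 5.1.** *Assume* (H₀)–(H₄) *and let $\sigma\in\mathcal S$. Then $\Lambda(\sigma)$ is nonempty, convex and compact. Property* (R1) *holds with right-hand side $\min_{\lambda\in\Lambda(\sigma)}D_\lambda(\mathbf e,\zeta)$, and* (R2) *holds with right-hand side $\max_{\lambda\in\Lambda(\sigma)}D_\lambda(\mathbf e,\zeta)$.*

*Proof.* **Step 1.** Let $\mathcal V$ be the convex cone of functions
$$\mathbf v(t)=L\big(f(t,\bar{\mathbf x}(t),\sigma'_t)-f(t,\bar{\mathbf x}(t),\sigma_t)\big),\qquad L\ge0,\quad\sigma'\in\mathcal R.$$
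Condition (2.5) is equivalent to $\int\mathbf p\cdot\mathbf v\,dt\ge0$ for all $\mathbf v\in\mathcal V$. By (2.4), the map $\lambda\mapsto D_\lambda(\mathbf e,\zeta)$ is affine and continuous. Hence $\Lambda(\sigma)$ is convex and compact, and the minimax theorem gives
$$\inf_{\mathbf v\in\mathcal V}\ \max_{\lambda\in M(\sigma)}D_\lambda(\mathbf v+\mathbf e,\zeta)=\max_{\lambda\in\Lambda(\sigma)}D_\lambda(\mathbf e,\zeta),\tag{5.1}$$
with $\max\emptyset=-\infty$.

**Step 2.** Fix $\mathbf v\in\mathcal V$ and a sequence $\sigma^k\rightharpoonup\sigma$. For large $k$, put $\tilde\sigma^k=\sigma^k+h_kL(\sigma'-\sigma^k)\in\mathcal R$. We claim that, for any two pairs $(\mathbf e_0,\zeta_0)$ and $(\mathbf e_1,\zeta_1)$,
$$
\begin{aligned}
\limsup_k\frac{J(\tilde\sigma^k,h_k\mathbf e_1,z_0+h_k\zeta_1)-J(\sigma^k,h_k\mathbf e_0,z_0+h_k\zeta_0)}{h_k}\qquad\\
\le\max_{\lambda\in M(\sigma)}D_\lambda(\mathbf v+\mathbf e_1-\mathbf e_0,\zeta_1-\zeta_0).
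\end{aligned}\tag{5.2}
$$
The corresponding trajectories $\tilde{\mathbf x}_k$ and $\mathbf x_k$ converge uniformly to $\bar{\mathbf x}$. The quotient $\xi_k=(\tilde{\mathbf x}_k-\mathbf x_k)/h_k$ satisfies
$$\dot\xi_k=A_k\xi_k+L\big(f(t,\tilde{\mathbf x}_k,\sigma'_t)-f(t,\tilde{\mathbf x}_k,\sigma^k_t)\big)+\mathbf e_1-\mathbf e_0,$$
where $A_k=\int_0^1D_xf(t,\mathbf x_k+s(\tilde{\mathbf x}_k-\mathbf x_k),\sigma_t^k)\,ds$. The coefficients are bounded and converge weak-$*$. The $\xi_k$ are therefore equi-Lipschitz, and they converge uniformly to the solution of
$$\dot\xi=D_xf(t,\bar{\mathbf x},\sigma_t)\xi+\mathbf v+\mathbf e_1-\mathbf e_0,\qquad\xi(0)=0.$$

Along a subsequence realizing the upper limit, the maximum defining the first $J$ in (5.2) is attained either by the cost term, or at times converging to some $t\in\mathcal C$. Bound the second $J$ from below by the corresponding term. The upper limit is then at most $\nabla\varphi(\bar{\mathbf x}(T))\cdot\xi(T)-(\zeta_1-\zeta_0)$ in the first case, and at most $\nabla g(\bar{\mathbf x}(t))\cdot\xi(t)$ in the second. By (2.4), this proves (5.2).

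**Step 3.** Take $\sigma^k=\sigma$, $(\mathbf e_0,\zeta_0)=0$ and $(\mathbf e_1,\zeta_1)=(\mathbf e,\zeta)$. Then $\tilde\sigma^k\to\sigma$ strongly. A diagonal choice along a minimizing sequence in (5.1) gives the assertion on (R2). For $(\mathbf e,\zeta)=0$ the left-hand side of (5.2) is nonnegative, so $\Lambda(\sigma)\ne\emptyset$.

For (R1), take $(\mathbf e_0,\zeta_0)=(\mathbf e,\zeta)$ and $(\mathbf e_1,\zeta_1)=0$. Use $J(\tilde\sigma^k,0,z_0)\ge0$, and then (5.1) with $(-\mathbf e,-\zeta)$. $\square$

*Proof of Theorem 3.3(a).* Regularity follows from Lemma 5.1.

Suppose that controls $\sigma^k\in\mathcal S$ have multipliers with $\lambda_0^k\to0$. Along a subsequence, $\sigma^k\rightharpoonup\sigma\in\mathcal S$ and the multipliers converge to some $(0,\mu)\in M(\sigma)$. Fix $\sigma'\in\mathcal R$. The left-hand side of (2.4), computed along $\sigma^k$ for the variation towards $\sigma'$, is nonnegative. The solutions of the linearized equations converge uniformly, as in Step 2 above, so the inequality passes to the limit. Thus $(0,\mu)\in\Lambda(\sigma)$, which is excluded if all multipliers are normal. $\square$

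*Proof of Theorem 3.3(b).* **Step 1.** Let $(O_j)_{j\ge1}$ be a countable base of nonempty open sets for the strong topology of $\mathcal R$, and let $O_0=\mathcal R$. Put
$$W_j(\mathbf e,z)=\inf_{\sigma\in O_j}J(\sigma,\mathbf e,z).$$
By (2.1), these functions are locally Lipschitz on $C^1\times\mathbb R$. Apply the differentiability theorem with the product of $\mathbb P$ and a standard Gaussian measure, and then Fubini's theorem. For $\mathbb P$-almost every $\mathbf b$, all the $W_j$ are Gâteaux differentiable at $(\mathbf b,z)$ for every $z$ outside a null set $Z$.

Fix such a $\mathbf b$, and let $Z'$ be the set where $\partial_zW_0(\mathbf b,z)=0$. The function $W_0(\mathbf b,\cdot)$ is Lipschitz, so it maps $Z\cup Z'$ onto a null set. Take $c>g(x_0)$ outside this image, and suppose that the modified problem has a finite value $\vartheta'$. Its auxiliary functional is $J(\sigma,\mathbf b+\mathbf e,z-c)-c$. Hence $W_0(\mathbf b,\vartheta'-c)=c$, and so $\vartheta'-c\notin Z\cup Z'$.

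After renaming the data, we may thus assume that (H₄) holds, that all the $W_j$ are Gâteaux differentiable at $(0,z_0)$, and that $\partial_zW_0(0,z_0)\ne0$.

**Step 2.** The space $C^1$ is dense in $L^\infty$ for $\|\cdot\|_*$. By (2.1), the directional derivatives of the $W_j$ at $(0,z_0)$ therefore exist and are linear on all of $L^\infty\times\mathbb R$. Let $D$ be the derivative of $W_0$, and let $\sigma\in\mathcal S$.

Since $J\ge W_0$, property (R1) holds with $D$. If $\sigma\in O_j$, then $W_j\ge W_0$ with equality at $(0,z_0)$, so $W_j$ also has derivative $D$. Let $O_j$ shrink to $\sigma$ and choose almost minimizers diagonally. This gives (R2) with $D$.

**Step 3.** By Lemma 5.1 and (R1), we have $D\le\max_{\lambda\in\Lambda(\sigma)}D_\lambda$. The minimax theorem yields one $\lambda\in\Lambda(\sigma)$ with $D_\lambda\ge D$ everywhere. Both forms are linear, so $D_\lambda=D$. Thus $\sigma$ is regular, the pair $(\lambda_0,\mathbf p)$ does not depend on $\sigma$, and $\lambda_0=-\partial_zW_0(0,z_0)>0$. $\square$

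## 6. PROOF OF THE MAIN RESULTS (THMS. 3.2 AND 3.4)

Assume (H₀)–(H₄), fix $\zeta\in\mathbb R$, and put $z_m=z_0+\zeta/m$. Both halves of (3.2) rest on Lemma 2.1: reordering a control within intervals of length $O(1/m)$ acts like a forcing term of size $O(1/m)$, to which Definition 3.1 applies.

### 6.1. Removing the excursions

**Proposition 6.1.** *If every control in $\mathcal S$ is regular, there is $\sigma\in\mathcal S$ such that*
$$\liminf_m m\,w_m(z_m)\ge-\mathcal G(\sigma)-\lambda_0(\sigma)\zeta.$$

*Proof.* **Step 1.** Let $\sigma^m$ attain $c_m:=w_m(z_m)$, and let $\mathbf x_m$ be its trajectory. By (2.1), $c_m=O(1/m)$. Pass to a subsequence that realizes the lower limit and along which $\sigma^m\rightharpoonup\sigma$. By (2.1) again, $\sigma\in\mathcal S$.

For large $m$ we have $g(x_0)<c_m$. The set $\{t:g(\mathbf x_m(t))>c_m\}$ is then a countable union of disjoint open intervals $I$. Each lies in one cell, and $g(\mathbf x_m)=c_m$ at both of its ends.

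On each $I$, replace $\sigma^m$ by its mean $\nu_I$, and replace $\mathbf x_m$ by the affine arc with the same endpoints. Call the results $\tilde\sigma^m$ and $\tilde{\mathbf x}_m$. Then $\tilde\sigma^m\rightharpoonup\sigma$, and the arcs $\tilde{\mathbf x}_m$ are equi-Lipschitz. The functions
$$\mathbf e_m=m\big(\dot{\tilde{\mathbf x}}_m-f(t,\tilde{\mathbf x}_m,\tilde\sigma^m_t)\big)$$
are uniformly bounded and vanish a.e. outside the intervals $I$. We may assume that they converge weak-$*$ to some $\mathbf e$.

On each $I$, the derivative of $g\circ\tilde{\mathbf x}_m$ has mean zero and oscillation $o(1)$, uniformly in $I$. Hence $g(\tilde{\mathbf x}_m)\le c_m+o(1/m)$ on $[0,T]$. The final point is unchanged, so
$$J(\tilde\sigma^m,\mathbf e_m/m,z_m)\le c_m+o(1/m).$$
By (2.1), replacing $\mathbf e_m$ by $\mathbf e$ costs only $o(1/m)$. Then (R1) gives
$$\lim_m mc_m\ge\int_0^T\mathbf p\cdot\mathbf e\,dt-\lambda_0\zeta.\tag{6.1}$$

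**Step 2.** Consider the measures $\Theta^m=\sum_I dt|_I\otimes\delta_{\nu_I}$ on $[0,T]\times\mathcal P(U)$. Along a subsequence they converge weakly to a measure $dt\,\Theta_t(d\nu)$, where each $\Theta_t$ has mass at most one.

Uniformly for $t\in I$, we have $g(\bar{\mathbf x}(t))=o(1)$ and
$$0=\frac1{|I|}\int_I\nabla g(\mathbf x_m)\cdot f(s,\mathbf x_m,\sigma^m_s)\,ds=n_t(\nu_I)+o(1).$$
Thus $\Theta_t=0$ for a.e. $t\notin\mathcal C$, and for a.e. $t$ the measure $\Theta_t$ is carried by tangential measures.

For continuous $\phi\ge0$ on $[0,T]\times U$, we have $\int\phi(t,\nu)\,d\Theta^m\le\int\phi(t,\tilde\sigma^m_t)\,dt$. In the limit, this gives $\int\nu\,\Theta_t(d\nu)\le\sigma_t$ for a.e. $t$. For a.e. $t\in\mathcal C'$, the difference is a nonnegative tangential measure. By adding at most one atom, we complete $\Theta_t$ to a probability measure that is admissible in the second description of $\gamma(t)$. Since $\Gamma_t\ge0$,
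$$\int\Gamma_t\,d\Theta_t\le\gamma(t)\quad\text{for a.e. }t\in\mathcal C.\tag{6.2}$$

**Step 3.** Apply Lemma 2.1 on $I$ to $\mathbf x_m$ and to $\tilde{\mathbf x}_m$. The two controls have the same mean, and $\mathcal B_I$ vanishes on constant controls. Hence
$$\int_I\mathbf e_m\,dt=m\,\mathcal B_I(\sigma^m)+|I|\,o(1).$$
Let $\psi:[0,T]\to\mathbb R^d$ be continuous, and define $\Gamma^\psi_t$ as in (3.1) with $\psi$ in place of $\mathbf p$. For $t\in I$,
$$|\psi(t)\cdot\mathcal B_I(\sigma^m)|\le|I|^2\big(\Gamma_t^\psi(\nu_I)+o(1)\big),\qquad m|I|\le\rho(t)+o(1).$$
Summing over $I$ and passing to the limit, we obtain
$$-\int_0^T\psi\cdot\mathbf e\,dt\le\int_0^T\rho(t)\int\Gamma^\psi_t\,d\Theta_t\,dt.$$
Both sides are continuous in $\psi$ for the $L^1$ norm, so we may take $\psi=\mathbf p$. By (6.2), $-\int\mathbf p\cdot\mathbf e\,dt\le\mathcal G(\sigma)$. Together with (6.1), this proves the proposition. $\square$

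### 6.2. Reordering an optimal control

Fix a regular $\sigma\in\mathcal S$. An *ordered decomposition* of $\nu\in\mathcal P(U)$ is a finite list $\alpha=(\alpha_1,\dots,\alpha_K)$ of nonnegative measures with sum $\nu$. It defines a relaxed control on $[0,1]$ with mean $\nu$: take successively the values $\alpha_j/\alpha_j(U)$, each for a duration $\alpha_j(U)$, and skip the zero terms.

Let $y_t^\alpha(s)$ be the integral of $n_t$ along this control over $[0,s]$, and put
$$\Omega_t(\alpha)=\frac12\sum_{j<k}\omega_t(\alpha_j,\alpha_k).$$
The function $y^\alpha_t$ is piecewise affine, with slopes bounded by $\|n_t\|_\infty$ and vertices $\sum_{j\le k}(\alpha_j(U),n_t(\alpha_j))$. For fixed $K$, it therefore depends continuously, in the uniform norm, on $n_t\in C(U)$ and on the $\alpha_j$ with their weak topology.

For a nonempty closed set $S\subset[0,1]$ and $t\in\mathcal C'$, define
$$
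\begin{aligned}
\gamma^S_\varepsilon(t)&=\sup\Big\{\Omega_t(\alpha):\ \alpha\text{ is an ordered decomposition of }\sigma_t,\ \max_Sy^\alpha_t<\varepsilon\Big\},\\
\gamma^S(t)&=\lim_{\varepsilon\downarrow0}\gamma^S_\varepsilon(t).
\end{aligned}
$$
These functions are bounded. The trivial decomposition shows that they are nonnegative.

It is enough to use decompositions $\Psi\sigma_t=(\psi_1\sigma_t,\dots,\psi_K\sigma_t)$, where $\Psi$ runs through a fixed countable family of continuous partitions of unity on $U$, uniformly dense for each $K$. Indeed, the vector of densities $d\alpha_j/d\sigma_t$ can be approximated in $L^1(\sigma_t)$ by continuous maps into the simplex, and the constraint on $y^\alpha_t$ is strict. In particular, $\gamma^S_\varepsilon$ and $\gamma^S$ are measurable.

**Proposition 6.2.** *Let $N\ge1$ and $S_N=\{0,\frac1N,\dots,1\}$. Then*
$$\limsup_m m\,w_m(z_m)\le-N\int_{\mathcal C}\rho\,\gamma^{S_N}\,dt-\lambda_0\zeta.\tag{6.3}$$
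*Moreover, $\gamma^{[0,1]}=0$ a.e. on $\mathcal C$.*

*Proof.* Let $S$ be $S_N$ or $[0,1]$, and fix $\varepsilon>0$.

**Step 1: the forcing term.** By monotone convergence and Lusin's theorem, there are finitely many continuous partitions of unity $\Psi^l$ and disjoint compact sets $A_l\subset\mathcal C'$ with the following properties. The map $t\mapsto\sigma_t$ is continuous on $A=\bigcup_lA_l$, we have $\max_Sy_t^{\Psi^l\sigma_t}<\varepsilon$ on $A_l$, and
$$\sum_l\int_{A_l}\rho(t)\,\Omega_t(\Psi^l\sigma_t)\,dt\ge\int_{\mathcal C}\rho\,\gamma^S\,dt-\varepsilon.$$
Put $\mathbf e=0$ outside $A$, and
$$\mathbf e(t)=\frac{N\rho(t)}2\sum_{j<k}B\big(t,\bar{\mathbf x}(t);\psi^l_j\sigma_t,\psi^l_k\sigma_t\big)\qquad\text{for }t\in A_l.$$
The restriction of $\mathbf e$ to $A$ is continuous. By (R2), there are controls $\sigma^m$ converging strongly to $\sigma$ such that
$$\limsup_m mJ(\sigma^m,\mathbf e/m,z_m)\le-N\int_{\mathcal C}\rho\,\gamma^S\,dt+N\varepsilon-\lambda_0\zeta.\tag{6.4}$$
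Let $\mathbf x_m$ be their trajectories with forcing term $\mathbf e/m$. They converge uniformly to $\bar{\mathbf x}$. We shall reproduce the effect of this forcing term by reordering $\sigma^m$.

**Step 2: good blocks.** Group the cells into consecutive blocks of $N$ cells, leaving out fewer than $N$ cells at the end. For $t$ in a block $I$, put
$$r_m(t)=\frac1{|I|}\int_I\mathsf d(\sigma^m_s,\sigma_t)\,ds.$$
Strong convergence and Lebesgue's differentiation theorem give $\|r_m\|_{L^1}\to0$. Set $\eta_m=\|r_m\|_{L^1}^{1/2}+1/m$.

Call a block $I$ *good* if it contains a point $t_I\in A$ with $r_m(t_I)\le\eta_m$, and let $G_m$ be the union of the good blocks. Chebyshev's inequality gives $|A\setminus G_m|\to0$, and compactness of $A$ gives $|G_m\setminus A|\to0$.

**Step 3: reordering.** Let $I=[a,a+|I|]$ be a good block, with $t_I\in A_l$. The mean $\nu_I$ of $\sigma^m$ on $I$ satisfies $\mathsf d(\nu_I,\sigma_{t_I})\le\eta_m$. On $I$, let $\tilde\sigma^m$ be the control defined by $\Psi^l\nu_I$, rescaled from $[0,1]$ to $I$, and put
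$$\tilde{\mathbf x}_m(t)=\mathbf x_m(t)+\int_a^t\big(f(a,\mathbf x_m(a),\tilde\sigma^m_s)-f(a,\mathbf x_m(a),\sigma^m_s)\big)\,ds.\tag{6.5}$$
The two controls have exactly the same mean on $I$, so $\tilde{\mathbf x}_m=\mathbf x_m$ at both ends of $I$. Outside $G_m$, leave the control and the arc unchanged.

The functions
$$\tilde{\mathbf e}_m=m\big(\dot{\tilde{\mathbf x}}_m-f(t,\tilde{\mathbf x}_m,\tilde\sigma^m_t)\big)$$
are uniformly bounded, and they equal $\mathbf e$ outside $G_m$. On a good block, Lemma 2.1 gives
$$\int_I\tilde{\mathbf e}_m\,dt=\int_I\mathbf e\,dt+m\,\mathcal B_I(\sigma^m)-m\,\mathcal B_I(\tilde\sigma^m)+|I|\,o(1).$$
Since $r_m(t_I)\le\eta_m$ and $B(t,x;\nu,\nu)=0$, we have $m\,\mathcal B_I(\sigma^m)=|I|\,o(1)$. Since $m|I|=N\rho(t_I)+o(1)$, we also have $m\,\mathcal B_I(\tilde\sigma^m)=|I|(\mathbf e(t_I)+o(1))$. These errors are uniform over the good blocks.

By Step 2 and the uniform continuity of $\mathbf e$ on $A$, it follows that
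$$\sum_{I\text{ good}}\Big\|\int_I\tilde{\mathbf e}_m\,dt\Big\|+\int_{[0,T]\setminus G_m}\|\tilde{\mathbf e}_m\|\,dt\longrightarrow0.$$
The blocks have length $O(1/m)$, so
$$\|\tilde{\mathbf e}_m\|_*\to0.\tag{6.6}$$

**Step 4: the constraint.** Let $t=a+s|I|$ lie in a good block. From (6.5), $r_m(t_I)\le\eta_m$ and $n_{t_I}(\sigma_{t_I})=0$, we get
$$g(\tilde{\mathbf x}_m(t))-g(\mathbf x_m(t))=|I|\Big(y_{t_I}^{\Psi^l\sigma_{t_I}}(s)+o(1)\Big),$$
uniformly in $I$ and $s$. The grid points of $I$ correspond to $s=i/N+o(1)$. Also $\tilde{\mathbf x}_m(T)=\mathbf x_m(T)$.

For $S=S_N$, we deduce from (2.1) and (6.6) that
$$m\,w_m(z_m)\le mJ_m(\tilde\sigma^m,0,z_m)\le mJ(\sigma^m,\mathbf e/m,z_m)+N\|\rho\|_\infty\varepsilon+o(1).$$
Use (6.4) and let $\varepsilon\to0$ to obtain (6.3).

For $S=[0,1]$, the same inequalities hold with $w$ and $J$ in place of $w_m$ and $J_m$. Taking $\zeta=0$ and using $w(z_0)=0$, we find $\int_{\mathcal C}\rho\,\gamma^{[0,1]}\,dt\le0$. Hence $\gamma^{[0,1]}=0$ a.e. $\square$

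### 6.3. Conclusion of the proofs

*Proof of Theorem 3.4.* Fix $t\in\mathcal C'$ with $\gamma^{[0,1]}(t)=0$, and write $n,\omega$ for $n_t,\omega_t$. In Steps 1 and 2, all measures have bounded densities with respect to $\sigma_t$.

**Step 1.** Let $\alpha_1,\dots,\alpha_K\ge0$ satisfy $n(\alpha_1+\dots+\alpha_k)\le0$ for all $k$, with equality for $k=K$. We claim that
$$\sum_{j<k}\omega(\alpha_j,\alpha_k)\le0.\tag{6.7}$$
After scaling, we may assume that $\varrho=\sigma_t-\sum_j\alpha_j$ is nonnegative. It is tangential, so the ordered decomposition $(\varrho/2,\alpha_1,\dots,\alpha_K,\varrho/2)$ has $y\le0$ on $[0,1]$. Its value $\Omega_t$ is therefore nonpositive. The terms containing $\varrho$ cancel by antisymmetry, which proves (6.7).

Applying (6.7) in both orders shows that $\omega$ vanishes on pairs of nonnegative tangential measures. By adding multiples of $\sigma_t$, we see that it vanishes on pairs of signed tangential measures as well.

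**Step 2.** If $n=0$ on $\operatorname{supp}\sigma_t$, then $\omega=0$ on $(\operatorname{supp}\sigma_t)^2$, and we take $\kappa_t\equiv\dot\mu(t)$.

Otherwise $n$ takes both signs on the support. Choose $\alpha^\pm\ge0$ with $n(\alpha^\pm)=\pm1$, and put $\kappa^0(v)=\omega(\alpha^+,v)$. For any $\alpha,\beta$, expanding
$$\omega\big(\alpha-n(\alpha)\alpha^+,\ \beta-n(\beta)\alpha^+\big)=0$$
gives
$$\omega(\alpha,\beta)=n(\alpha)\kappa^0(\beta)-n(\beta)\kappa^0(\alpha).\tag{6.8}$$

Let $\beta\ge0$ be tangential. Inequality (6.7) for $(\varepsilon\alpha^-,\beta,\varepsilon\alpha^+)$ reads $-2\varepsilon\kappa^0(\beta)+O(\varepsilon^2)\le0$. Hence $\kappa^0(\beta)\ge0$.

It follows that $c=\inf\{\kappa^0(\alpha):\alpha\ge0,\ n(\alpha)=1\}$ is at least $-\kappa^0(\alpha')$ for every $\alpha'\ge0$ with $n(\alpha')=-1$. Thus $c$ is finite, and $\kappa_t=\kappa^0-cn$ has a nonnegative integral against every $\alpha\ge0$. Identity (6.8) is unchanged when $\kappa^0$ is replaced by $\kappa_t$. By continuity, $\kappa_t\ge0$ on $\operatorname{supp}\sigma_t$, and the first identity in (3.4) holds.

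**Step 3.** The function $h(s)=\min_u\mathbf p(s)\cdot f(s,\bar{\mathbf x}(s),u)$ has bounded variation. After discarding a null set of times, we may assume that (2.5) holds at $t$, and that $h$, $\bar{\mathbf x}$ and $\mathbf p$ are differentiable at $t$, with
$$\dot{\bar{\mathbf x}}=f(\sigma_t),\qquad\dot{\mathbf p}=-D_xf(\sigma_t)^\top\mathbf p-\dot\mu\,\nabla g.$$
For $u\in\operatorname{supp}\sigma_t$, the nonnegative function $s\mapsto\mathbf p(s)\cdot f(s,\bar{\mathbf x}(s),u)-h(s)$ vanishes at $t$. Its derivative is zero there, so
$$\dot h(t)=\mathbf p\cdot\big(\partial_tf(u)+D_xf(u)f(\sigma_t)-D_xf(\sigma_t)f(u)\big)-\dot\mu(t)\,n(u).$$
Integrating against $\sigma_t$ gives $\dot h(t)=\mathbf p\cdot\partial_tf(\sigma_t)$. Subtracting the two identities, we obtain $\omega(u,\sigma_t)=\dot\mu(t)n(u)$.

By Step 2, we also have $\omega(u,\sigma_t)=n(u)\kappa_t(\sigma_t)$. Hence $\kappa_t(\sigma_t)=\dot\mu(t)$ when $n$ does not vanish on the whole support. In the other case this holds by our choice of $\kappa_t$.

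**Step 4.** We have $\gamma(t)\ge\Gamma_t(\sigma_t)\ge\frac14\int|\omega(u,\sigma_t)|\,d\sigma_t(u)$, which is the lower bound in (3.5). For $\nu$ carried by $\operatorname{supp}\sigma_t$, formula (3.4) gives
$$\Gamma_t(\nu)\le\frac12\,\kappa_t(\nu)\max_{\operatorname{supp}\sigma_t}|n|.$$
Averaging over a decomposition of $\sigma_t$ gives the upper bound. $\square$

*Proof of Theorem 3.2.* Let $\sigma\in\mathcal S$. We first show that
$$\liminf_{N\to\infty}N\gamma^{S_N}(t)\ge\gamma(t)\quad\text{for a.e. }t\in\mathcal C.\tag{6.9}$$
Fix $t\in\mathcal C'$ at which (3.4) holds. On $\operatorname{supp}\sigma_t$, write $(\kappa_t,n_t)=R(\cos\phi,\sin\phi)$ with $R\ge0$ and $\phi\in[-\frac\pi2,\frac\pi2]$. Then
$$\omega_t(u,v)=R(u)R(v)\sin\big(\phi(u)-\phi(v)\big),$$
which is nonnegative when $\phi(u)\ge\phi(v)$.

Let $\sigma_t=\sum_k\theta_k\nu_k$ be as in (3.1), with all $\theta_k>0$, and let $\eta>0$. Cut the range of $\phi$ into short intervals, and list the restrictions of $\nu_k$ to their preimages in decreasing order of $\phi$. Between distinct pieces, taken in this order, $\omega_t$ is nonnegative. Within one piece, $|\omega_t|$ is small. If the intervals are short enough, we obtain an ordered decomposition $\alpha^k$ of $\nu_k$ with
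$$\Omega_t(\alpha^k)\ge\Gamma_t(\nu_k)-\eta.$$

Now concatenate $\lfloor N\theta_k\rfloor$ copies of $\alpha^k/N$ for each $k$, and append the rest of $\sigma_t$ as a last term. Each copy has total mass $1/N$ and a tangential sum, and the last term is tangential. The resulting decomposition $\alpha$ of $\sigma_t$ therefore satisfies $y^\alpha_t=0$ on $S_N$. By (3.4), the cross terms between two copies sum to zero, and so do those between a copy and the last term. Hence
$$N\gamma^{S_N}(t)\ge N\Omega_t(\alpha)=\sum_k\frac{\lfloor N\theta_k\rfloor}N\,\Omega_t(\alpha^k).$$
Let $N\to\infty$ and $\eta\to0$, and take the supremum over the convex combinations. This proves (6.9).

By (6.3), (6.9) and Fatou's lemma,
$$\limsup_m m\,w_m(z_m)\le-\mathcal G(\sigma)-\lambda_0(\sigma)\zeta\qquad\text{for every }\sigma\in\mathcal S.$$
Proposition 6.1 gives the opposite inequality, for the lower limit, at some $\sigma\in\mathcal S$. This proves (i), including the attainment of the maximum.

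For (ii), let $K=\sup_{\mathcal S}\mathcal G/\lambda_0$, which is finite. If $\zeta>-K$, the limit in (3.2) is negative, so (2.2) gives $\vartheta_m\le\vartheta+\zeta/m$ for large $m$. If $\zeta<-K$, the limit is positive because the maximum is attained, so $\vartheta_m>\vartheta+\zeta/m$ for large $m$. Thus $m(\vartheta-\vartheta_m)\to K$. For $\zeta=-K$, the maximum in (3.2) equals zero, and any maximizer attains $K$.

In case (iii), the limit in (3.2) is negative for every $\zeta$. By (2.2), $\liminf_m m(\vartheta-\vartheta_m)\ge-\zeta$ for every $\zeta\in\mathbb R$. $\square$
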